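# The price of guessing in learning a $Q$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cognitive diagnosis, known slipping and guessing probabilities have no effect on whether a $Q$-matrix can be learned. We ask what effect they have on the number of subjects needed. Suppose that every wrong matrix fails to explain the ideal responses of at least a fraction $\varepsilon$ of the population. With $k$ attributes, $m$ items and no response errors, $O(mk/\varepsilon)$ subjects suffice. We show that with guessing, and $m\ge k^{5/2}$, the logarithm of the minimax sample size is $\min\{\varepsilon^{-1},k^{1/2}\varepsilon^{-1/4},k^{3/4}\}$ up to logarithmic factors. With slipping alone it is at most $\min\{\varepsilon^{-1},k\}^{1/2}$ up to such factors, and no smaller exponent holds for all slipping probabilities. Complete matrices incur neither cost.

## 1. Introduction

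A diagnostic test uses the responses to $m$ items to infer which of $k$ attributes a subject has mastered. Its $Q$-matrix [19] records which attributes each item requires. In the DINA model [10], a subject is capable of an item when he or she has all the required attributes. A capable subject may slip, and an incapable one may guess.

Liu, Xu and Ying [12] showed that the $Q$-matrix can be estimated consistently from the responses. They assumed it to be complete, meaning that each attribute has an item requiring that attribute alone. Unknown guessing probabilities were treated in [4], and necessary and sufficient conditions for identifying all parameters were found in [8]. Consistency in growing dimensions, for tests with single-attribute items, is proved in [9]. Recently Lin and Xu [11] characterized identifiability of the $Q$-matrix in the error-free model and gave conditions for models with errors. Their results show that many incomplete matrices are identifiable. We are not aware of minimax sample size bounds for this larger class.

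Our question comes from the way [12] is built. That paper first treats error-free responses, and then removes known guessing probabilities by a linear transformation of its $T$-matrix. For consistency, known errors are therefore free. Are they also cheap? If a matrix can be learned from few error-free subjects, how many subjects are needed when they slip and guess?

We measure the difficulty of the error-free problem by a margin $\varepsilon$, which determines the exact exponential rate of the estimator in [12]. For $m=k^3$, $\varepsilon=1/k$ and fixed error probabilities, our results give the following worst-case sample sizes.

| Response errors | Matrices | Subjects needed |
|---|---|---|
| none | all | polynomial in $k$ |
| slipping and guessing | complete | polynomial in $k$ |
| slipping only | all | between $\exp(k^{1/3-o(1)})$ and $\exp(k^{1/2+o(1)})$ |
| guessing, with or without slipping | all | $\exp(k^{3/4+o(1)})$ |

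The first two lines are elementary. The last line is the main result. The sample size is superpolynomial, yet far smaller than the number $2^k$ of attribute profiles. Moreover, any fixed amount of guessing is eventually more costly than any fixed amount of slipping.

The closest work lies outside psychometrics. Population recovery [7] asks for the probability of a binary string from noisy samples. For a support of size $2^k$ and symmetric noise, De, Saks and Tang [6], building on [13, 14], obtain a sample size polynomial in $2^k$. For unrestricted supports the sample size is exponential in $m^{1/3}$ [5, 16]. The exponent $3/4$ is that of the approximate degree of the surjectivity function, due to Sherstov [17] and Bun, Kothari and Thaler [3], and we use ideas from both proofs.

Three things are needed to connect these results to $Q$-matrices. First, ideal responses need not be sparse, as the inputs in [17] are. Second, the lower bound needs a one-sided form of the construction in [3], because a true matrix must explain every subject. Third, each of the two competing models must have a large margin against all other matrices, and the items that secure this margin must not reveal which model is true.

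Section 2 specifies the model and gives the two elementary results. Section 3 contains the main theorem, and Section 4 treats tests without guessing. Section 5 is a discussion. The proofs are in Section 6, apart from two constructions that are deferred to the Appendix.

## 2. Model specifications and benchmark results

### 2.1. The model

*Attributes.* Subjects have i.i.d. unobserved profiles $\mathbf A=(A^1,\dots,A^k)\in\{0,1\}^k$, with an arbitrary unknown distribution $\mathbf p$. We assume $k\ge2$.

*$Q$-matrix.* A $Q$-matrix is a binary $m\times k$ matrix with no zero row. We identify row $i$ with the set $q_i$ of attributes required by item $i$. We identify column $j$ with the set $C_j$ of items requiring attribute $j$. We write $Q\sim Q'$ if the matrices agree after a permutation of columns.

*Ideal responses.* Let $\xi^i=\prod_{j\in q_i}A^j$, and let $\mathcal X(Q)$ be the set of vectors $\xi$ arising in this way. We say that $Q$ *explains* the vectors in $\mathcal X(Q)$. The *failure set* $\{i:\xi^i=0\}$ is the union of the columns of the missing attributes. Thus a matrix explains $\xi$ exactly when the failure set is a union, possibly empty, of its columns.

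*Responses.* Given $\xi$, the responses $\mathbf R=(R^1,\dots,R^m)$ are independent, with
$$P(R^i=1\mid\xi)=g_i+(c_i-g_i)\xi^i .$$
The guessing probabilities $g_i$ and the slipping probabilities $1-c_i$ are known. We observe $\mathbf R_1,\dots,\mathbf R_N$.

### 2.2. Margin and sample size

**Definition 2.1.** The *margin* of $(Q,\mathbf p)$ is
$$\Delta(Q,\mathbf p)=\min_{Q'\nsim Q}P\{\xi\notin\mathcal X(Q')\}.$$

**Definition 2.2.** For $0<\varepsilon\le1$, let $N^*=N^*(k,m,\varepsilon;c,g)$ be the least $N\ge1$ for which some estimator satisfies $P(\hat Q\sim Q)\ge2/3$ whenever $\Delta(Q,\mathbf p)\ge\varepsilon$.

If $c_i\ne g_i$ for all $i$, the law of $\mathbf R$ determines that of $\xi$. Hence $\Delta>0$ holds exactly when no inequivalent matrix, with any attribute distribution, gives the same law of responses.

### 2.3. Examples

For the arithmetic test of [12], with rows $(1,0)$, $(0,1)$ and $(1,1)$, the margin is $\min(p_{10},p_{01})$. Indeed, every matrix explains the ideal responses of the profiles $00$ and $11$. A wrong matrix can explain either of the other two, but not both.

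In larger tests the margin can far exceed the smallest profile probability. Let $Q$ be complete, with at most $d$ attributes per item, and let the attributes be missing independently with probability $1/(4d)$. The rarest profile has probability $(4d)^{-k}$, while Lemma 6.8 below gives $\Delta\ge1/(8d)$.

### 2.4. Benchmark results

We use the following notation.

- $w=\min\{k,1/\varepsilon\}$ and $L=\log(8mk/\varepsilon)$.
- For a function $h$ of the responses, $\|h\|$ is its supremum norm and $\bar h(\xi)=E\{h(\mathbf R)\mid\xi\}$.
- For a signed measure, $\|\cdot\|_1$ is the sum of the absolute masses.
- $(x)_l=x(x-1)\cdots(x-l+1)$ and $[n]=\{1,\dots,n\}$.
- $K$ is a positive constant that may change from line to line. It depends only on the constants $\kappa\in(0,1/2]$ and $c_0\in(0,1)$ in whichever of the conditions below are assumed.

The conditions are imposed on every item $i$.

**D1.** $|c_i-g_i|\ge\kappa$.

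**D2.** $\kappa\le g_i\le1-\kappa$.

**D3.** $g_i=0$ and $c_i\le c_0$.

In the error-free model, the estimator of [12] minimizes $S(Q')$. This is the distance from the vector $\alpha$ of empirical frequencies of all "and" combinations of items to the nearest such vector allowed by $Q'$. The true matrix has $S(Q)=0$.

**Proposition 2.3.** *If $c_i=1$ and $g_i=0$ for all $i$, then*
$$(1-\Delta)^N\le P\{S(Q')=0\text{ for some }Q'\nsim Q\}\le2^{mk}(1-\Delta)^N .$$
*In particular, $N^*\le\lceil(mk+2)/\varepsilon\rceil$.*

**Proposition 2.4.** *Assume D1 and $N\ge8\kappa^{-4}\varepsilon^{-2}\log(6m^2)$. There is an estimator with $P(\hat Q\sim Q)\ge2/3$ whenever $Q$ is complete and $\Delta(Q,\mathbf p)\ge\varepsilon$.*

## 3. DINA model with known guessing and slipping probabilities

### 3.1. The estimator

Let $\mathcal Q$ be the set of $Q$-matrices with at most $w$ attributes per item. It contains every matrix with margin at least $\varepsilon$ (Lemma 6.1). For $Q',Q''\in\mathcal Q$, a *contrast* is a function $h=h_{Q',Q''}$ such that
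$$\bar h\le\varepsilon/4\ \text{ on }\mathcal X(Q'),\qquad \bar h\ge\mathbf 1\{\xi\notin\mathcal X(Q')\}-\varepsilon/4\ \text{ on }\mathcal X(Q''). \tag{3.1}$$
Contrasts of small norm are constructed in Proposition 6.6. We define
$$\hat Q=\arg\min_{Q'\in\mathcal Q}\ \max_{Q''\in\mathcal Q}\ \frac1N\sum_{r=1}^Nh_{Q',Q''}(\mathbf R_r). \tag{3.2}$$
Each average is an affine function of $\alpha$. So (3.2) uses the same statistic as [12], with a different measure of fit.

### 3.2. The minimax sample size

Let
$$\Phi=\min\{w,\ k^{1/2}w^{1/4}\}=\min\{\varepsilon^{-1},\ k^{1/2}\varepsilon^{-1/4},\ k^{3/4}\}.$$

**Theorem 3.1.**

(a) *Under D1, $\log N^*\le K\Phi L^{5/2}$, and the estimator (3.2) achieves this bound.*

(b) *Under D2, if $m\ge k^{5/2}$, then $\log N^*\ge\Phi/(K\log k)-K$.*

*In particular, assume D1 and D2, let $k^{5/2}\le m\le k^{O(1)}$, and let $\varepsilon=k^{-a}$ with $a>0$ fixed. Then*
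$$\lim_{k\to\infty}\frac{\log\log N^*}{\log k}=\begin{cases}a,&a\le2/3,\\ 1/2+a/4,&2/3\le a\le1,\\ 3/4,&a\ge1.\end{cases}\tag{3.3}$$

**Remark 3.1.** Part (b) comes from two fully specified models whose matrices differ in two entries. It therefore persists when an expert supplies all the other entries. In both models every profile has positive probability and every attribute is required by at least two items, as in conditions C4 and C5 of [12].

**Remark 3.2.** These two matrices only just fail to be complete. One attribute, which may be thought of as reading, has an item of its own. Every other attribute has an item requiring only it and reading. A single shared prerequisite thus separates Proposition 2.4 from Theorem 3.1(b).

## 4. The situation without guessing

For open-ended items it is natural to take $g_i=0$, as noted in [12]. Let
$$\theta=\max\left\{\frac13,\ \frac{\log(1/c_0)}{\log(2/c_0^2)}\right\}.$$

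**Theorem 4.1.**

(a) *Under D1, if all $g_i=0$, then $\log N^*\le Kw^{1/2}L^{3/2}$.*

(b) *Under D3, if $m\ge2k$, then $\log N^*\ge w^\theta/K-K$.*

**Remark 4.1.** For $\varepsilon=k^{-a}$ and polynomial $m$, part (a) gives an exponent of at most $\min(a,1)/2$. This is strictly below (3.3) for every $a>0$. Since $\theta\to1/2$ as $c_0\to0$, no exponent below $1/2$ can be used in part (a) for all slipping probabilities.

**Remark 4.2.** The asymmetry comes from the conjunctive rule. To check that a matrix explains a subject, one must ask whether the subject is incapable of *every* item in a column. Without guessing, one correct response refutes this. With guessing, one genuine correct response can be hidden among many lucky ones.

## 5. Discussion

Completeness is not needed to identify a $Q$-matrix, and without response errors it is not needed for polynomial sample sizes either. With response errors it separates polynomial from superpolynomial worst-case sample sizes. Several questions remain.

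First, we have not determined the exponent for a fixed slipping probability without guessing. Theorem 4.1 places it between $\theta$ and $1/2$.

Second, Theorem 3.1(b) uses long tests. If $g_i<c_i\le c_0$, the bound of Theorem 4.1(b) still holds for $m\ge2k$, because guessing can be simulated from a model with no guessing and success probabilities $(c_i-g_i)/(1-g_i)$. We do not know the exponent when $m$ is proportional to $k$.

Third, the results are asymptotic and concern the worst case, and our hard populations have strongly dependent attributes. It would be useful to know which assumptions on $\mathbf p$ restore polynomial sample sizes.

Lastly, (3.2) is an exhaustive search. We make no claim that it can be computed efficiently.

## 6. Proofs of the theorems

### 6.1. Propositions and lemmas for the upper bounds

**Lemma 6.1.** *If $\Delta\ge\varepsilon$, then $|q_i|\le w$ for all $i$, and $P(\xi^i=1,A^j=0)\ge\varepsilon$ whenever $j\notin q_i$.*

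*Proof.* Changing the entry $(i,j)$ gives an inequivalent matrix. The change affects only subjects who lack $j$ and have all of $q_i\setminus\{j\}$. Unless it creates a zero row, these subjects therefore have probability at least $\varepsilon$. For $j\notin q_i$ this is the second claim. If $|q_i|\ge2$, the events for $j\in q_i$ are disjoint, so $|q_i|\le1/\varepsilon$. ∎

**Lemma 6.2.** *There is an absolute constant $K_0$ with the following property. For every integer $n\ge1$ and $0<\delta\le1/3$, there is a polynomial $f(t)=\sum_{l\le d}a_l\binom tl$ such that*
$$f(0)=1,\qquad |f(t)|\le\delta\ \ (t\in[n]),\qquad d\le K_0\sqrt{n\log(1/\delta)},\qquad|a_l|\le2^l .$$

*Proof.* For $2^{-n}\le\delta'\le1/3$, the OR of $n$ bits is approximated uniformly within $\delta'$ by a multilinear polynomial of degree $O(\sqrt{n\log(1/\delta')})$; see [2] or [17, Theorem 1.4]. Take $\delta'=\delta/2$ and average over permutations of the bits, which gives a polynomial in their sum. Subtract it from one and divide by the resulting value at zero. If $\delta/2<2^{-n}$, use $\prod_{l\le n}(1-t/l)$ instead.

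In both cases $d\le n$ and $|f|\le1$ on $\{0,\dots,n\}$. The coefficient $a_l$ is the $l$th forward difference of $f$ at zero, so $|a_l|\le2^l$. ∎

The next lemma, and the filter $h_0$ in the proposition after it, adapt devices of [13] and [6] to asymmetric errors.

**Lemma 6.3.** *Under D1, for every $h$ and $i$ there is an $h'$ with $\overline{h'}=\xi^i\bar h$ and $\|h'\|\le\|h\|/\kappa$.*

*Proof.* Let $h_1$ and $h_0$ denote $h$ with its $i$th argument fixed at $1$ and $0$. Put
$$h'=\frac{R^i-g_i}{c_i-g_i}\,\{c_ih_1+(1-c_i)h_0\}.$$
The two factors are independent given $\xi$. The first has mean $\xi^i$, and the second has mean $\bar h(\xi)$ when $\xi^i=1$. ∎

For a set $U$ of items, let $Z_U(\xi)=\prod_{i\in U}(1-\xi^i)$. In the next two propositions, $t=t(\xi)=\sum_{i\in U}\xi^i$ and $\delta=e^{-\Lambda}\le1/3$.

**Proposition 6.4.** *Assume D1, and let $\mathcal X\subseteq\{0,1\}^m$ have at most $2^{k+1}$ elements. There is an $h$ with $|\bar h-Z_U|\le\delta$ on $\mathcal X$ and*
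$$\log\|h\|\le K(\sqrt{k\Lambda}+\Lambda)\log(2m).$$

*Proof.* Put $n=\lceil K_1(k+\Lambda)\rceil$, with $K_1$ to be chosen. Let $P_\xi$ be the probability function of the responses to $U$ given $\xi$. The Hellinger affinity of two Bernoulli laws whose means differ by at least $\kappa$ is at most $(1-\kappa^2)^{1/2}$. Hence
$$\sum\min(P_0,P_\xi)\le\sum\sqrt{P_0P_\xi}\le e^{-\kappa^2t(\xi)/2}.$$
Let $h_0$ indicate that the responses to $U$ are strictly more likely under $P_0$ than under every $P_\xi$ with $\xi\in\mathcal X$ and $t(\xi)>n$. On $\mathcal X$ we then have
$$\bar h_0\ge1-2^{k+1}e^{-\kappa^2n/2}\ \text{ if }t=0,\qquad\bar h_0\le e^{-\kappa^2t/2}\ \text{ if }t>n.$$

Take $f$ from Lemma 6.2. Since $f(t)=\sum_{I\subseteq U,\,|I|\le d}a_{|I|}\prod_{i\in I}\xi^i$, repeated use of Lemma 6.3 gives an $h$ with
$$\bar h=f(t)\,\bar h_0,\qquad\|h\|\le(1+2m/\kappa)^d .$$
This is the required bound on the norm.

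The error $|\bar h-Z_U|$ is at most $2^{k+1}e^{-\kappa^2n/2}$ if $t=0$, and at most $\delta$ if $1\le t\le n$. If $t>n$, then
$$|f(t)|\le\sum_{l\le d}2^l\binom tl\le(8/\kappa^2)^d(1+\kappa^2/4)^t,$$
so the error is at most $(8/\kappa^2)^de^{-\kappa^2n/4}$. As $d\le K_0n/\sqrt{K_1}$, all three errors are at most $\delta$ when $K_1$ is large enough in terms of $\kappa$. ∎

Without guessing, the term $\sqrt{k\Lambda}$ disappears. The following is a form of the local inverse of Moitra and Saks [14]; see also [5, 16].

**Proposition 6.5.** *Assume D1 and that all $g_i=0$. There is an $h$ with $|\bar h-Z_U|\le\delta$ everywhere and $\log\|h\|\le K\Lambda$.*

*Proof.* Let $a=1-\kappa$, $d=\lceil\Lambda/\kappa\rceil$ and $G(z)=\{(z-a)/(1-az)\}^d$. For complex $z$ with $|z-a|=\kappa/2$, put
$$H_z=\prod_{i\in U}\{1-(1-z)R^i/c_i\}.$$
Its conditional mean is $z^t$. Also $|H_z|\le1$, because $|1-(1-z)/c_i|\le1-\kappa/c_i+|z-a|/c_i$. Define
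$$h=-\operatorname{Re}\frac1{2\pi\mathrm i}\oint_{|z-a|=\kappa/2}H_z\frac{G(0)}{zG(z)}\,dz .$$
On this circle $|z|\ge1/4$, so $\|h\|\le(4/\kappa)^d$.

The function $z^tG(0)/\{zG(z)\}$ has no poles in the closed unit disc other than $0$ and $a$, and its residue at $0$ is $Z_U$. Therefore
$$|Z_U-\bar h|\le\left|\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{z^tG(0)}{zG(z)}\,dz\right|\le a^d\le\delta,$$
since $|G|=1$ on the unit circle. ∎

**Proposition 6.6.** *Under D1, every pair $Q',Q''\in\mathcal Q$ has a contrast with $\log\|h\|\le K\Phi L^{5/2}$. If all $g_i=0$, it has one with $\log\|h\|\le Kw^{1/2}L^{3/2}$.*

*Proof.* Let $q_i'$ and $C_j'$ be the rows and columns of $Q'$, and put
$$V=\sum_{i=1}^mV_i,\qquad V_i=(1-\xi^i)\prod_{j\in q_i'}(1-Z_{C_j'}).$$
Here $V_i$ indicates that $i$ is in the failure set but in no column contained in that set. So $V=0$ on $\mathcal X(Q')$ and $V\ge1$ elsewhere. We give two constructions.

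For the first, replace each factor $1-Z_{C_j'}$ by $\sum_{l\in C_j'}\xi^l$. This preserves both properties of $V$. The result is a signed sum of at most $2m^{w+1}$ monomials of degree at most $w+1$. Lemma 6.3 gives a contrast with $\|h\|\le2(m/\kappa)^{w+1}$, so $\log\|h\|\le KwL$.

The second follows the two-stage approximation in [17]. Take $f$ from Lemma 6.2 with $n=\lfloor w\rfloor$ and error $\delta_1=\varepsilon/(8m)$. Its degree satisfies $d\le K_0\sqrt{wL}$. Then $V_i$ is within $\delta_1$ of
$$(1-\xi^i)\,f\Big(\sum_{j\in q_i'}Z_{C_j'}\Big)=\sum_{J\subseteq q_i',\ |J|\le d}a_{|J|}\,Z_{\{i\}\cup\bigcup_{j\in J}C_j'} .$$
The absolute values of the coefficients sum to at most $W=(1+2k)^d$.

Apply Proposition 6.4 to each term, with $\mathcal X=\mathcal X(Q')\cup\mathcal X(Q'')$ and $\delta=\delta_1/W$. Then $\Lambda\le Kw^{1/2}L^{3/2}$. Summing over $J$ and $i$ gives an $h$ with $|\bar h-V|\le2m\delta_1=\varepsilon/4$ on $\mathcal X$, and
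$$\log\|h\|\le\log(mW)+K(\sqrt{k\Lambda}+\Lambda)L\le Kk^{1/2}w^{1/4}L^{5/2}.$$
The better of the two constructions proves the first claim. Using Proposition 6.5 in place of Proposition 6.4 proves the second. ∎

### 6.2. Propositions and lemmas for the lower bounds

We start with a variant of Špalek's dual polynomial for OR [18], with the kind of exponential decay used in [3].

**Lemma 6.7.** *There is an absolute constant $\Gamma\ge1$ with the following property. For each integer $r\ge1$, there is a function $\phi_r$ on $\{0,1,\dots,3r^2\}$ such that $\phi_r(0)=1$,*
$$\sum_x\phi_r(x)f(x)=0\ \text{ for all polynomials }f\text{ of degree at most }r,$$
*and $\sum_{x\ge1}|\phi_r(x)|\,x\,e^{x/(2r)}\le\Gamma$.*

*Proof.* Let $I=\{2,3\}\cup\{1^2,\dots,r^2\}$. For $x\in I$ put
$$\phi_r(x)=-\prod_{y\in I\setminus\{x\}}\frac y{y-x},$$
and let $\phi_r$ vanish at the other positive integers. The orthogonality is Lagrange's formula for $f(0)$.

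For $x=i^2$, the other squares contribute in absolute value
$$\prod_{l\le r,\ l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(r!)^2}{(r-i)!\,(r+i)!}=2\prod_{l=1}^i\Big(1-\frac i{r+l}\Big)\le2e^{-i^2/(2r)} .$$
The nodes $2$ and $3$ contribute $6/|(i^2-2)(i^2-3)|\le48/i^4$. So the squares add at most $96\sum_i i^{-2}$ to the weighted sum. For $x=2,3$ we have $|\phi_r(x)|\le3\prod_{l\ge2}(1-3/l^2)^{-1}<\infty$. ∎

The next lemma is our tool for proving that a margin is large.

**Lemma 6.8.** *Let $C_1,\dots,C_n$ be sets of items, with each item in at most $d$ of them. Suppose that each $C_j$ contains an item $e_j$ lying in no other $C_l$. Let $J\subseteq[n]$ contain each index independently with probability $\rho=1/(4d)$, and let $X=\bigcup_{j\in J}C_j$.*

*If $D_1,\dots,D_n$ are sets such that $X$ is a union of some of them with probability greater than $1-\rho/2$, then they are $C_1,\dots,C_n$ in some order.*

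*Proof.* Call $\{j:e_j\in D\}$ the trace of $D$. A set contained in $X$ has its trace in $J$. Let $B$ consist of those $j$ for which no $D_l$ has trace $\{j\}$. Then at most $|B|$ of the $D_l$ have a trace of size two or more.

For $j\in B$, with probability greater than $\rho/2$, one of the latter sets contains $e_j$ and lies in $X$. A set with a trace of size $t\ge2$ serves at most $t$ indices $j$, and lies in $X$ with probability at most $\rho^t$. If $B\neq\emptyset$, summing over $j\in B$ gives the contradiction
$$|B|\rho/2<|B|\max_{t\ge2}t\rho^t=2|B|\rho^2\le|B|\rho/2 .$$
So we may number the sets so that $D_j$ has trace $\{j\}$. Then $X$ is a union of some of them only if $X=\bigcup_{j\in J}D_j$.

Suppose $i\in D_j\setminus C_j$. This equality fails when $j\in J$ and no $l\in J$ has $i\in C_l$. That event has probability at least $\rho(1-\rho)^d\ge3\rho/4$, which is impossible. Hence $D_j\subseteq C_j$ for all $j$.

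Suppose $i\in C_j\setminus D_j$. The equality now fails when $j$ is the only $l\in J$ with $i\in C_l$. This event also has probability at least $3\rho/4$, so $D_j=C_j$. ∎

**Definition 6.9.** A *core* with $b$ blocks and *leakage* $\tau>0$ consists of the following.

- An $m^\circ\times k^\circ$ $Q$-matrix with no zero column and at most $b$ attributes per item.
- Sets $U_1,\dots,U_b$ of its items, called blocks, not necessarily distinct.
- A signed measure $\psi$ on its profiles, satisfying the conditions below.

Let $\mathcal H$ be the set of profiles capable of at least one item in every block. Let $P_{\mathbf A}$ be the law of the responses to the core items given $\mathbf A$. We require that $\psi\ge0$ at every point of $\mathcal H$, and that
$$\psi(\mathcal H)\ge1/4,\qquad\|\psi\|_1\le1+\Gamma,\qquad\Big\|\sum_{\mathbf A}\psi(\mathbf A)P_{\mathbf A}\Big\|_1\le\tau .$$

A core hides whether anyone is capable of an item in every block. The next proposition makes two entries of a $Q$-matrix depend on that hidden fact.

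**Proposition 6.10.** *There is an absolute constant $K_2$ with the following property. Suppose that there is a core with $b$ blocks and leakage $\tau<1/4$, and that*
$$k\ge k^\circ+2b+4,\qquad m\ge m^\circ-k^\circ+2k,\qquad\varepsilon\le1/(K_2b).$$
*Then $N^*\ge1/(8\tau)$.*

*Proof.* We may add attributes to the core, each with one new item requiring it alone, and each present throughout the support of $\psi$. This changes neither $\tau$ nor $m^\circ-k^\circ$. So we assume $k=k^\circ+2b+4$.

Let $a_+$ and $a_-$ be the masses of the positive and negative parts of $\psi$. Then $1/4\le a_+\le1+\Gamma$ and $|a_+-a_-|\le\tau$. Normalize the two parts to probability distributions $\mu_+$ and $\mu_-$. These satisfy
$$\mu_+(\mathcal H)\ge\frac1{4(1+\Gamma)},\qquad\mu_-(\mathcal H)=0 .$$
Their response laws differ in $\|\cdot\|_1$ by at most $(\tau+|a_+-a_-|)/a_+\le8\tau$.

*The matrices.* Introduce new attributes $0,1,2,*$ and $(j,\nu)$, for $j\in[b]$ and $\nu=1,2$. Introduce new items $y_1,y_2$, and a *label* item $e_a$ for each of the $k$ attributes $a$. Call any items left over *spare*. The columns of $Q_1$ and $Q_2$ are as follows.

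| Attribute $a$ | Column $C_a$ |
|---|---|
| core attribute | $\{e_a\}$ together with its column in the core |
| $(j,\nu)$ | $\{e_a,y_\nu\}\cup U_j$ |
| $1$ or $2$ | $\{e_a,y_1,y_2\}$ |
| $0$ | all label items and spare items |
| $*$ | $\{e_*,y_1\}$ in $Q_1$, and $\{e_*,y_2\}$ in $Q_2$ |

Clearly $Q_1\nsim Q_2$.

*The populations.* Let $\rho=1/(12b)$. The population for $Q_1$ consists of six groups of equal size.

1. Subjects lacking only attribute $0$.
2. Subjects lacking only $*$ and $1$.
3. Subjects lacking only $*$ and $2$.
4. Subjects who have $0$ and $*$, and lack each other attribute independently with probability $\rho$.
5. Subjects with a core profile drawn from $\mu_+$, who otherwise lack only $0$ and $*$.
6. Subjects with a core profile drawn from $\mu_-$, who otherwise lack only $0$ and $(j,2)$. Here $U_j$ is the first block in which the core profile is capable of no item.

The population for $Q_2$ is the same, with $(j,1)$ in place of $(j,2)$ in group 6.

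*The response laws are close.* Groups 1–4 have the same ideal responses in both models. Subjects in groups 5 and 6 are incapable of all label and spare items, and of exactly one of $y_1,y_2$. Their ideal responses to the core items are those of their core profiles.

Under $Q_1$, those incapable of $y_1$ have core law $\mu_+$, and those incapable of $y_2$ have core law $\mu_-$. Under $Q_2$ these two laws are exchanged. The response laws therefore differ by at most $8\tau/3$ in $\|\cdot\|_1$.

*The margins are large.* By symmetry it suffices to treat $Q_1$. Suppose that the fraction of its population not explained by a matrix $Q'$ is less than
$$\varepsilon_0=\frac16\min\Big\{\frac\rho2,\ \frac1{4(1+\Gamma)}\Big\}.$$
We show that $Q'\sim Q_1$.

Groups 1–3 are explained. By groups 1 and 2, $Q'$ has columns $D_0$ and $D_*$ with
$$e_0\in D_0\subseteq C_0,\qquad e_*\in D_*\subseteq\{e_*,e_1,y_1,y_2\}.$$
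These columns are distinct, and neither is contained in a failure set from group 4. The other $k-2$ columns thus explain more than a fraction $1-\rho/2$ of group 4. Each item lies in at most $3b$ of the sets $C_a$ with $a\ne0,*$. By Lemma 6.8, the other columns of $Q'$ are exactly these sets.

In group 3, only $D_*$ can now cover $e_*$. Hence $e_1\notin D_*$.

Some subject in group 5 with a core profile in $\mathcal H$ is also explained. That subject's failure set contains $y_1$, but not $y_2$, and it contains no whole block. So $y_1$ cannot be covered by $C_1$, $C_2$ or any $C_{(j,1)}$, and it must be covered by $D_*$. This forces $D_*=\{e_*,y_1\}$.

Finally, $C_0$ is a union of columns of $Q'$, and no column other than $D_0$ is contained in it. So $D_0=C_0$ and $Q'\sim Q_1$.

*Conclusion.* Mix each population with the uniform distribution on profiles, giving the latter weight $\tau$. Every profile now has positive probability. Both margins are at least $3\varepsilon_0/4\ge1/(K_2b)$, for a suitable absolute $K_2$. The response laws differ by at most $8\tau/3+2\tau\le5\tau$.

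An estimator that succeeds with probability $2/3$ in both models forces the laws of the two samples to differ by at least $2/3$ in $\|\cdot\|_1$. Hence $5N\tau\ge2/3$. ∎

The cores are supplied by the following two propositions, which are proved in the Appendix.

**Proposition 6.11.** *Assume D2. Let $b$ be sufficiently large in terms of $\kappa$, and let $n$ be an integer with $8\Gamma b\le n\le2^{b/2}$. There is a core with $b$ blocks and*
$$k^\circ\le4n\log_2n,\qquad m^\circ\le Kn^2b^{1/2},\qquad\tau\le K\exp\big(-\min\{b,\,n^{1/2}b^{1/4}\}/K\big).$$

**Proposition 6.12.** *Assume D3, and let $b$ be sufficiently large in terms of $c_0$. There is a core with $b$ blocks, $m^\circ=k^\circ\le2b$ and $\tau\le K\exp(-b^\theta/K)$.*

### 6.3. Proofs of the main results

*Proof of Proposition 2.3.* The frequencies of all "and" combinations determine the empirical distribution. So $S(Q')=0$ exactly when $Q'$ explains all $N$ subjects, which has probability $[P\{\xi\in\mathcal X(Q')\}]^N$. A minimizer in Definition 2.1 gives the lower bound, and a union bound gives the upper bound. ∎

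*Proof of Proposition 2.4.* For $i\ne l$, the statistic
$$\frac{(R^i-g_i)(c_l-R^l)}{(c_i-g_i)(c_l-g_l)}$$
is bounded in absolute value by $\kappa^{-2}$ and has mean $P(\xi^i=1,\xi^l=0)$. This mean is zero if $q_l\subseteq q_i$. Otherwise it is at least $\varepsilon$, by Lemma 6.1. By Hoeffding's inequality, thresholding the sample means at $\varepsilon/2$ finds all inclusions between rows, except with probability $2m^2\exp(-N\kappa^4\varepsilon^2/8)\le1/3$. In a complete matrix the minimal rows are the $k$ singletons, so the inclusions determine $Q$ up to $\sim$. ∎

*Proof of Theorems 3.1(a) and 4.1(a).* Let $B\ge1$ bound the norms of the contrasts in Proposition 6.6, and take
$$N=\lceil32B^2\varepsilon^{-2}\log(6\cdot4^{mk})\rceil .$$
By Hoeffding's inequality, with probability at least $2/3$, every average in (3.2) differs from its expectation by less than $\varepsilon/4$. On this event, (3.1) shows that the criterion is below $\varepsilon/2$ at $Q'=Q$. For $Q'\nsim Q$, the choice $Q''=Q$ shows that it is above $\varepsilon/2$. Thus $\hat Q\sim Q$, and $\log N^*\le2\log B+KL$. ∎

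*Proof of Theorem 3.1(b).* Since $N^*\ge1$, we may assume that $k$ is large. Put
$$n=\Big\lfloor\frac k{8\log_2k}\Big\rfloor,\qquad b=\Big\lfloor\min\Big\{\frac n{8\Gamma},\ \frac1{K_2\varepsilon}\Big\}\Big\rfloor .$$
If $b<2\log_2k$, then $\Phi\le1/\varepsilon\le K\log k$, and the claim is trivial.

Otherwise Proposition 6.11 applies and gives $\tau<1/4$. We have $k^\circ\le k/2$ and $2b+4\le k/2$. Also $m^\circ+2k\le Kn^{5/2}+2k\le k^{5/2}$. Proposition 6.10 gives
$$\log N^*\ge\min\{b,\,n^{1/2}b^{1/4}\}/K-K .$$
It remains to note that $n\ge k/(K\log k)$ and $b\ge w/(K\log k)$. ∎

*Proof of Theorem 4.1(b).* We may assume that $w$ is large. Apply Propositions 6.12 and 6.10 with $b=\lfloor\min\{(k-4)/4,\ 1/(K_2\varepsilon)\}\rfloor\ge w/K$. ∎

## Appendix: Constructions of the cores

*Proof of Proposition 6.11.* As in [3], we compose two dual polynomials and discard the inputs of large weight. We arrange the composition so that its sign is controlled on the surjective inputs. The reading of dual polynomials as pairs of indistinguishable distributions is that of [1].

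Put
$$r=\lceil n^{1/2}b^{-1/4}\rceil,\qquad\lambda=2\log(2\Gamma),\qquad D=\big\lfloor\{b/(12\lambda\Gamma^2)\}^{1/2}\big\rfloor .$$
For large $b$, both $Dr$ and $n/r$ are of exact order $n^{1/2}b^{1/4}$.

*Step 1: A signed measure on count vectors.* Let $\sigma=\sum_{x\ge1}|\phi_r(x)|$. Since $\sum_{x\ge1}\phi_r(x)=-1$, we have $1\le\sigma\le\Gamma$. For $x\ge1$, put $\beta(x)=|\phi_r(x)|/\sigma$ and $Y(x)=\sigma\operatorname{sgn}\phi_r(x)$. Let $\beta(0)=Y(0)=0$.

For $0\le u\le1/(4\Gamma^2)$, the measure $\beta_u=\beta+u\phi_r$ is a probability distribution. It satisfies
$$\beta_u(x)=\beta(x)\{1+uY(x)\}\le2|\phi_r(x)|\qquad(x\ge1).$$
On vectors $t=(t_1,\dots,t_b)$ of nonnegative integers, define
$$\Psi=\sum_{z=0}^{3D^2}\phi_D(z)\,\beta_{z\lambda/b}^{\otimes b}.$$
The choice of $D$ keeps $z\lambda/b$ in the allowed range of $u$, and $\|\Psi\|_1\le1+\Gamma$. Write
$$|t|=\sum_jt_j,\qquad F=\{t:\min_jt_j\ge1\},\qquad E=\Big\{t:\sum_jY(t_j)>-b/2\Big\}.$$
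We claim that
$$\sum_t\Psi(t)f(t)=0\quad\text{for all polynomials }f\text{ of degree at most }Dr,\tag{A.1}$$
$$\sum_{|t|>n}|\Psi(t)|\,e^{|t|/(4r)}\le(1+\Gamma)e^{-n/(8r)},\tag{A.2}$$
$$\beta_u^{\otimes b}(E)\le e^{-b/(32\Gamma^2)}\quad\text{for all allowed }u,\tag{A.3}$$
$$\Psi(t)\ge\tfrac12\beta^{\otimes b}(t)\quad\text{for }t\in F\setminus E.\tag{A.4}$$

For (A.1), consider a monomial $\prod_jt_j^{l_j}$ of degree at most $Dr$. Its mean under $\beta_u^{\otimes b}$ is a product of affine functions of $u$. Only the factors with $l_j>r$ can be nonconstant, and there are at most $D$ of these. The mean is thus a polynomial in $u$ of degree at most $D$, which $\phi_D$ annihilates.

For (A.2), the inequality $e^y\le1+ye^y$ gives $\sum_x\beta_u(x)e^{x/(2r)}\le1+\Gamma/r$. The left side of (A.2) is therefore at most $(1+\Gamma)\exp\{\Gamma b/r-n/(4r)\}$, and $\Gamma b\le n/8$.

For (A.3), note that $|Y|\le\Gamma$ and that $Y$ has mean $-1+u\sigma^2\le-3/4$ under $\beta_u$. Now apply Hoeffding's inequality.

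For (A.4), let $t\in F\setminus E$ and $u=z\lambda/b$ with $z\ge1$. Then
$$\beta_u^{\otimes b}(t)=\beta^{\otimes b}(t)\prod_j\{1+uY(t_j)\}\le\beta^{\otimes b}(t)\,e^{-ub/2}\le\frac{\beta^{\otimes b}(t)}{2\Gamma}.$$
The term $z=0$ of $\Psi(t)$ is $\beta^{\otimes b}(t)$, and $\sum_{z\ge1}|\phi_D(z)|\le\Gamma$. This proves (A.4).

*Step 2: The items and attributes.* Put
$$\eta=\min\Big\{\frac1{4r},\ \frac{Dr}{2en}\Big\},\qquad M=\Big\lceil\frac2{\kappa\eta^2}\Big\rceil,\qquad\ell=\lceil\log_2(bM)\rceil .$$
Then $M\le Knb^{-1/2}$, and for large $b$ we have $\ell\le2\log_2n\le b$.

The items are the triples $(a,j,v)\in[n]\times[b]\times[M]$. Block $U_j$ consists of the items with middle index $j$. Give the pairs $(j,v)$ distinct code words in $\{0,1\}^\ell$. If $(j,v)$ has code word $\omega$, item $(a,j,v)$ requires the $\ell$ attributes $(a,i,\omega_i)$, $i\in[\ell]$. The attributes of the core are those required by some item. This gives the stated bounds on $k^\circ$ and $m^\circ$.

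Call $a\in[n]$ a *token*. A profile with none of the attributes of token $a$ is capable of none of its items. A profile whose attributes of token $a$ are exactly those required by $(a,j,v)$ is capable of that item and of no other item of the token.

For $|t|\le n$, define a distribution $\pi_t$ on profiles as follows. Assign $t_j$ tokens to block $j$, for each $j$, uniformly at random, and leave the other tokens idle. An idle token contributes no attributes. A token $a$ assigned to block $j$ contributes the attributes of $(a,j,v)$, with $v$ uniform and independent of everything else. Then $\pi_t(\mathcal H)=\mathbf 1\{t\in F\}$.

*Step 3: Guessing hides the tokens.* Let $P_{a0}$ be the law of the responses to the items of token $a$ when it is idle. Let $P_{aj}$ be their law when it is assigned to block $j$. Under $P_{a0}$, the likelihood ratio of $P_{aj}$ is an average of $M$ independent variables. Each has mean one and a variance of the form $(c_i-g_i)^2/\{g_i(1-g_i)\}\le2/\kappa$. Hence
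$$\|P_{aj}-P_{a0}\|_1\le\eta .$$

Let $P_t$ be the response law under $\pi_t$. Expanding each token around its idle state gives
$$P_t=\sum_{B\subseteq[n]}\ \sum_{\chi:B\to[b]}f_\chi(t)\bigotimes_{a\in B}(P_{a\chi(a)}-P_{a0})\otimes\bigotimes_{a\notin B}P_{a0},\qquad f_\chi(t)=\frac{\prod_j(t_j)_{|\chi^{-1}(j)|}}{(n)_{|B|}} .$$
For $|t|\le n$, $f_\chi(t)$ is the probability that every $a\in B$ is assigned to block $\chi(a)$. It is a polynomial in $t$ of degree $|B|$. At every count vector, including those with $|t|>n$, it is nonnegative, and Vandermonde's identity gives
$$\sum_{|B|=l}\sum_\chi f_\chi(t)=\binom nl\frac{(|t|)_l}{(n)_l}=\binom{|t|}l\qquad(l\le n).$$

If $|B|\le Dr$, then (A.1) lets us replace $\sum_{|t|\le n}\Psi(t)f_\chi(t)$ by $-\sum_{|t|>n}\Psi(t)f_\chi(t)$. Therefore
$$\Big\|\sum_{|t|\le n}\Psi(t)P_t\Big\|_1\le\sum_{|t|>n}|\Psi(t)|(1+\eta)^{|t|}+(1+\Gamma)\sum_{l>Dr}\binom nl\eta^l .$$
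The first sum on the right is bounded by (A.2). The second is at most $e^{-Dr}(1+e\eta)^n\le e^{-Dr/2}$.

*Step 4: The core.* Define
$$\psi=\sum_{|t|\le n,\ t\notin E}\Psi(t)\,\pi_t .$$
Then $\|\psi\|_1\le1+\Gamma$, and $\psi\ge0$ on $\mathcal H$ by (A.4). Since $\beta^{\otimes b}(F)=1$, (A.2)–(A.4) give
$$\psi(\mathcal H)\ge\tfrac12\big(1-e^{-b/(32\Gamma^2)}\big)-(1+\Gamma)e^{-n/(8r)}\ge\tfrac14$$
for large $b$. By Step 3 and (A.3), we may take
$$\tau=(1+\Gamma)\big\{e^{-n/(8r)}+e^{-Dr/2}+e^{-b/(32\Gamma^2)}\big\},$$
which satisfies the stated bound. ∎

*Proof of Proposition 6.12.* Additional slipping is a Markov kernel applied to the responses, so it cannot increase $\|\cdot\|_1$. We may therefore take every $c_i=c_0$. We give one core for each term in the definition of $\theta$. Both use an identity matrix.

*Case 1: The exponent $1/3$.* This is the exponent of noisy population recovery [5, 16]. Take $b$ items, each forming its own block. Put $v=c_0/(1-c_0)$ and $D=\lfloor\{b/(36ev)\}^{1/3}\rfloor$, so that $3D^2\le b$ for large $b$. Let $\pi_x$ be uniform on the profiles lacking exactly $x$ attributes, and let $\psi=\sum_x\phi_D(x)\pi_x$. The set $\mathcal H$ consists of the full profile, which has mass one.

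Under the response law of the full profile, the variables $W_i=(c_0-R^i)/(1-c_0)$ are independent, with mean zero and variance $v$. Relative to that law, a profile lacking the set $J$ has response density $\prod_{i\in J}(1+W_i)$. So $\pi_x$ has response density
$$\sum_{I\subseteq[b]}\frac{(x)_{|I|}}{(b)_{|I|}}\prod_{i\in I}W_i .$$
Summing against $\phi_D$ removes the terms with $|I|\le D$. By the Cauchy–Schwarz inequality and orthogonality,
$$\Big\|\sum_{\mathbf A}\psi(\mathbf A)P_{\mathbf A}\Big\|_1^2\le(1+\Gamma)^2\sum_{l>D}\binom blv^l\Big(\frac{3D^2}b\Big)^{2l}\le(1+\Gamma)^2\sum_{l>D}\Big(\frac{9evD^3}b\Big)^l\le(1+\Gamma)^24^{-D}.$$

*Case 2: The exponent $\theta'=\log(1/c_0)/\log(2/c_0^2)$.* We use the parity encoding familiar from visual secret sharing [15]. For an integer $D\ge1$, put $n=3D^2$ and $\ell=\lceil\log(12D)/\log(1/c_0)\rceil$. Take attributes $(a,i,\nu)\in[n]\times[\ell]\times\{0,1\}$, each with an item of the same name.

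Words $\omega_1,\dots,\omega_n\in\{0,1\}^\ell$ determine the profile that has exactly the attributes $(a,i,\omega_{ai})$. For each $a$ and each word $\omega$ of odd parity, form the block $\{(a,i,1-\omega_i):i\in[\ell]\}$. The profile is capable of no item in this block exactly when $\omega_a=\omega$. So it lies in $\mathcal H$ exactly when all $n$ words are even.

Let $\pi_x$ be uniform on these profiles with exactly $x$ odd words, and let $\psi=\sum_x\phi_D(x)\pi_x$. On $\mathcal H$ this measure equals $\pi_0$, which has mass one.

The responses reveal each bit independently with probability $c_0$, whatever its value. Condition on the set of revealed positions. If a word is only partly revealed, its revealed bits are uniform regardless of its parity. If at most $D$ words are fully revealed, the joint law of their parities is hypergeometric, and is a polynomial in $x$ of degree at most $D$. In that case the conditional response laws cancel when summed against $\phi_D$.

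Since $c_0^\ell\le1/(12D)$, it follows that
$$\Big\|\sum_{\mathbf A}\psi(\mathbf A)P_{\mathbf A}\Big\|_1\le(1+\Gamma)\,P\{\mathrm{Bin}(n,c_0^\ell)>D\}\le(1+\Gamma)e^{-D+(e-1)nc_0^\ell}\le(1+\Gamma)e^{-D/2}.$$

The number of blocks is $n2^{\ell-1}\le KD^{1/\theta'}$. Take the largest $D$ for which it is at most $b$, and repeat blocks until there are $b$ of them. Then $D\ge b^{\theta'}/K$ and $k^\circ=2n\ell\le2b$. ∎
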